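# Ill-Conditioned Federated Bayesian Inference in Nearly $d^2$ Bits with Branching Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the communication cost of Bayesian inference in $d$-dimensional generalized linear models with convex losses. For linear regression, about $d^2$ numbers per client suffice. For other losses, existing federated samplers pay polynomially in the condition number, and simulating a general log-concave sampler costs $\tilde O(d^{3.5})$ bits. We give a protocol that samples the posterior within total variation $\epsilon$ using $\tilde O(d^2)$ bits per client. The data may be split arbitrarily, and the dependence on the sample size, the conditioning and $1/\epsilon$ is polylogarithmic. The protocol also estimates the marginal likelihood to relative error $\epsilon$ with $\tilde O(d^2/\epsilon^2)$ bits. We prove that this rate is optimal up to logarithms, including at constant $\epsilon$. The same results hold for sampling and volume computation on a polytope whose constraints are distributed.

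## 1 Introduction

In federated learning, several clients fit one model while their data stay where they were collected (McMahan et al., 2017). Its Bayesian form asks for more than a point estimate. Posterior draws quantify uncertainty, and the marginal likelihood is used to compare models. Since communication is usually the scarce resource, a basic question is how many bits these two tasks require.

Two benchmarks suggest an answer. In linear regression with $d$ features, $O(d^2)$ sufficient statistics per client determine the posterior. For any convex loss, a cutting-plane method finds the posterior mode with $\tilde O(d^2)$ bits (Tsitsiklis and Luo, 1987). Both costs are polylogarithmic in the sample size and the condition number.

No comparable guarantee is known for the posterior of logistic regression. Federated Langevin and Hamiltonian samplers pay polynomially in the condition number, and preconditioning does not remove this cost. With nearly separable data, the posterior resembles the uniform law on a polytope, whose curvature is tiny inside and huge near the facets in every coordinate system. General log-concave samplers avoid the condition number, but the best bound we know through them is $\tilde O(d^{3.5})$ bits. Can non-conjugate inference be done within the budget of linear regression?

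This work answers the question affirmatively for all convex generalized linear models with Lipschitz losses. The protocol anneals a smoothed posterior and maintains its covariance by rank-one corrections. Each correction is found by a branching estimator, at about the cost of one sample.

## 2 Related Works and Our Contributions

**Federated optimization.** Tsitsiklis and Luo (1987) initiated the study of bit complexity in convex optimization. Vempala et al. (2020) and Ghadiri et al. (2024) treat linear systems, regression and linear programs with distributed rows. We use the same data model for sampling and integration.

**Bayesian federated learning.** Plassier et al. (2023), Deng et al. (2024) and Liang et al. (2025) analyze federated samplers for smooth, strongly convex potentials. At condition number two, $d^{o(1)}$ gradient queries now suffice (OpenAI, 2026). These results do not give condition-free bounds.

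**General log-concave sampling.** With shared randomness, one function evaluation costs $\tilde O(1)$ bits per client, so evaluation bounds transfer to our model. Random-walk Metropolis uses $\tilde O(\kappa d)$ evaluations at condition number $\kappa$ (Andrieu et al., 2024). Without conditioning assumptions, Lovász and Vempala (2006) use $\tilde O(d^4)$. This was improved to $\tilde O(d^{3.5})$ by Jia et al. (2021) for convex bodies and by Kook and Vempala (2025) for functions. Ge et al. (2020) prove query lower bounds for normalizing constants.

**Localization and related tools.** We use stochastic localization (Eldan, 2013) and the proximal sampler (Lee et al., 2021). Our estimator is a matrix version of McKean's (1975) branching representation of the KPP equation. Our curvature bound rests on an approximate form of the subspace concentration inequality of Henk and Linke (2014). We also draw on Gaussian variational inference (Challis and Barber, 2013), lazy low-rank updates (Cohen et al., 2019), log-determinant projections (Kulis et al., 2009), bounds for random matrix products (Huang et al., 2022) and bridge sampling (Bennett, 1976).

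Our contributions are as follows.

1. We sample the posterior with $\tilde O(d^2)$ bits per client, with no assumption on smoothness or on similarity between clients.
2. We show that the communication complexity of the marginal likelihood, and of polytope volume, is $\tilde\Theta(d^2/\epsilon^2)$.
3. We introduce two tools: an estimator of covariance–vector products with dimension-free variance, and a curvature bound in terms of the trace of the square root of the covariance.

## 3 Motivation and Algorithm

The target is $\pi=e^{-V}/Z$ on $\mathbb R^d$, where
$$V(x)=\tfrac12|x|^2+\sum_{i=1}^n f_i(a_i^\top x).$$
Each pair $(a_i,f_i)$ is known to one of $M$ clients. To *publish* a scalar that is a sum of local terms, each client sends its term and the server broadcasts the total. This costs $\tilde O(1)$ bits per client.

Throughout, $\xi$ denotes a fresh standard Gaussian vector. For a potential $F$, write $\pi_F$, $Z_F$ and $\Sigma_F$ for its law, normalizer and covariance, and define its smoothing
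$$F^\Gamma(x)=\mathbb EF(x+\Gamma^{1/2}\xi).$$
Smoothing is linear, so each client can smooth its own terms. We write $A\approx_\tau B$ for $e^{-\tau}B\preceq A\preceq e^\tau B$. Let $\ell$ be the polylogarithmic parameter defined in Section 4, and let $\eta=1/(100\ell)$.

A random walk needs about $d^2$ evaluations per sample even when the covariance is known. Learning the covariance from $d$ samples would therefore cost $d^3$. We avoid this in two steps.

First, we anneal the amount of smoothing. In suitable coordinates, we follow the potentials
$$U=V^{\sigma^2I}+\tfrac\lambda2|x|^2,$$
starting from $\sigma=1/2$ and a polynomially large $\lambda$. The path has logarithmically many *stages*. The first stages halve $\lambda$ until it is polynomially small. One stage of a single step then sets $\lambda=0$. The remaining stages halve $\sigma$ until $\sigma\le1/(4d)$.

For a stage that begins at $\sigma$, put
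$$k=\max(1,\sigma d),\qquad \Lambda=\ell^Cd^2/k,$$
where $C$ denotes a large absolute constant. Each halving is divided into $J=\lceil C\sqrt{\ell k}\rceil$ geometric steps, and $J=1$ in the single-step stage. We will show that a sample costs $\tilde O(d^2/k)$ scalars, while the covariance needs only $\tilde O(k)$ rank-one corrections in the stage.

Second, we find each correction at the price of one sample. Given an estimate $Q$ of $\Sigma_U$, define the *working potential* $W$ and two precision levels by
$$W=U^{\rho^2Q},\qquad \rho=\ell^{-9}\Lambda^{-1/2},\qquad t_0=\ell^{-3},\qquad t_1=2\ell^6\rho^{-2}.$$
In coordinates where $Q=I$, let $\pi_{t,y}(x)\propto e^{-W(x)-t|x-y|^2/2}$. Let $A_{t,y}$ be its covariance, and put $K_{t,y}=I-tA_{t,y}$.

At precision $t_0$, the mean of $A_{t,y}$ is close to $\Sigma_W$. At precision $t_1$, the matrix $K_{t,y}$ can be estimated from local derivatives. Algorithm 1 connects the two levels through a random binary tree. About $t/t_0$ nodes have precision of order $t$, and each publishes $\tilde O(t_1/t)$ scalars.

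> **Algorithm 1: Branching estimator $\mathrm{Branch}(t,y,w)$ of $K_{t,y}w$**
>
> **Input:** public $t,y,w$. **Output:** a vector held as a sum of local shares.
>
> 1. Draw $X\sim\pi_{t,y}$ and an exponential variable $E$ of rate $1+1/\ell$. Set $t'=\min(te^E,t_1)$ and $y'=(ty+(t'-t)X+\sqrt{t'-t}\,\xi)/t'$.
> 2. If $t'=t_1$, draw independent $X_1,X_2\sim\pi_{t_1,y'}$ and let $g=\nabla W(X_1)-\nabla W(X_2)$. Publish $g^\top w$ and return $(\nabla^2W(X_1)w-\frac12gg^\top w)/t_1$.
> 3. Set $v=\mathrm{Branch}(t',y',w)$.
> 4. With probability $1/(\ell+1)$, return $\frac12(v+\mathrm{Branch}(t',y',w))$.
> 5. Otherwise let $m=\lceil t_1/t'\rceil$ and $S=\frac1m\sum_{j\le m}\xi_j\xi_j^\top$. Publish the scalars $\xi_j^\top v$ and return $v+\mathrm{Branch}(t',y',w-Sv)$.

The occasional averaging in line 4 offsets the variance added by the sketch in line 5.

The full protocol uses the divergence $D(P\|Q)=\operatorname{tr}(PQ^{-1})-\log\det(PQ^{-1})-d$.

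> **Algorithm 2: Federated annealing with branching localization**
>
> 1. Change coordinates by Lemma B.1. Set $Q=I/\lambda$, form the first working potential, and use a draw from $N(0,Q)$ as its sample.
> 2. For each later potential $U$ on the path, in stage $l=1,2,\dots$:
>    - Form $W=U^{\rho^2Q}$ and obtain a sample of $\pi_W$ by Lemma B.7. Set $Q_0=Q$ and $\tau_l=3(l+1)\eta$.
>    - Use Lemma B.9 to test whether $Q\approx_{\tau_l}\Sigma_U$.
>    - While the test returns a direction $u$, replace $Q$ by the minimizer of $D(P\|Q)$ over $P\approx_3Q_0$ subject to one more constraint, and test again. The constraint is $u^\top Pu\ge e^\eta u^\top Qu$ if $Q$ is too small along $u$, and $u^\top Pu\le e^{-\eta}u^\top Qu$ if it is too large.
> 3. Remove the remaining smoothing by the rejection step in Appendix B.1.

## 4 Communication Analysis

**Assumption 1 (Convex losses).** Each $a_i$ is a unit vector, and each $f_i$ is convex and $G$-Lipschitz with $|f_i(0)|\le G$.

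**Assumption 2 (Communication model).** The clients interact with a server and share randomness that is independent of the data. Local computation is free. The cost is the largest, over clients, of the expected number of bits sent and received.

Assumption 1 covers logistic, hinge and quantile losses, as well as Laplace priors. Other Gaussian priors and feature scales are absorbed into $G$ by rescaling. Let $N=N_0+d+n+M+G+1/\epsilon$ for a large constant $N_0$, and let $\ell=\lceil\log^2N\rceil$. The notation $\tilde O$ hides powers of $\ell$.

**Theorem 4.1 (Sampling and marginal likelihood).** *Under Assumptions 1–2, for $0<\epsilon\le1/4$:*

*(a) Algorithm 2 outputs a point whose law is within total variation $\epsilon$ of $\pi$, at cost $\tilde O(d^2)$.*

*(b) At cost $\tilde O(d^2/\epsilon^2)$, the clients can compute $\hat Z$ such that $|\hat Z/Z-1|\le\epsilon$ with probability at least $3/4$.*

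**Sketch of proof.** Once the covariance is known, the cost of a sample is governed by $\mathbb E\operatorname{tr}(\Sigma_U\nabla^2U)$. Lemma B.4 bounds this by $\tilde O(d+\operatorname{tr}\Sigma_U^{1/2}/\sigma)$. The initial change of coordinates gives $\operatorname{tr}\Sigma_U^{1/2}=\tilde O(d)$ along the whole path, so a sample costs $\tilde O(d^2/k)$. By Lemma B.8, a covariance–vector product has the same cost. Relative entropies within a stage are $O(k)$, which limits the number of corrections to $\tilde O(k)$. Each stage therefore costs $\tilde O(d^2)$.

**Corollary 4.2 (Polytopes).** *Suppose that the $n$ constraints of a polytope are split among the clients, and that the polytope contains a unit ball and lies in the ball of radius $G$ about the origin. Then uniform sampling within total variation $\epsilon$ costs $\tilde O(d^2)$, and estimating the volume to relative error $\epsilon$ costs $\tilde O(d^2/\epsilon^2)$.*

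The rate for integration cannot be improved by any interactive protocol.

**Theorem 4.3 (Lower bound).** *Let $d$ be large and $2^{-d/8}\le\epsilon\le1/4$. With two clients and $n,G\le\operatorname{poly}(d/\epsilon)$, estimating $Z$ or the volume to relative error $\epsilon$ with probability $3/4$ costs*
$$\Omega\!\left(\frac{d^2}{\epsilon^2\log^4(d/\epsilon)}\right).$$

| Method | One sample | Marginal likelihood |
|---|---|---|
| Send all data | $nd$ | $nd$ |
| Random-walk Metropolis (smooth losses) | $\kappa d$ | – |
| Lovász and Vempala (2006) | $d^4$ | $d^4/\epsilon^2$ |
| Kook and Vempala (2025) | $d^{3.5}$ | $d^{3.5}+d^3/\epsilon^2$ |
| **This paper** | $d^2$ | $d^2/\epsilon^2$ (optimal) |

*Table 1: Bits per client, up to logarithms. The three middle rows simulate evaluation queries and also apply beyond generalized linear models.*

**Remark 4.4.** We do not prove a matching lower bound for a single sample. However, a draw from $e^{-\beta V}$ has expected suboptimality at most $d/\beta$. A sampler using $d^{2-\Omega(1)}$ bits would therefore also beat the cutting-plane bound for minimizing $V$.

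## 5 Conclusions and Discussions

Up to logarithms, the posterior of a convex generalized linear model can be sampled for the price of sending the sufficient statistics of linear regression. Its marginal likelihood has communication complexity $\tilde\Theta(d^2/\epsilon^2)$.

**Limitations.** The protocol may use $\tilde O(d^2)$ rounds for one sample, and its logarithmic factors are large. The analysis uses that $V$ is a sum of functions of one linear form each, so arbitrary log-concave targets remain open.

## References

- Andrieu, Lee, Power, Wang (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.*
- Bennett (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*
- Chakrabarti, Regev (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*
- Challis, Barber (2013). Gaussian Kullback–Leibler approximate inference. *JMLR.*
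- Chen, Chewi, Salim, Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT.*
- Cohen, Lee, Song (2019). Solving linear programs in the current matrix multiplication time. *STOC.*
- Deng, Zhang, Ma, Song, Lin (2024). On convergence of federated averaging Langevin dynamics. *UAI.*
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA.*
- Fradelizi, Madiman, Wang (2016). Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII.*
- Ge, Lee, Lu (2020). Estimating normalizing constants for log-concave distributions. *STOC.*
- Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, Ye (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
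- Henk, Linke (2014). Cone-volume measures of polytopes. *Adv. Math.*
- Huang, Niles-Weed, Tropp, Ward (2022). Matrix concentration for products. *Found. Comput. Math.*
- Jia, Laddha, Lee, Vempala (2021). Reducing isotropy and volume to KLS. *STOC*; revised version arXiv:2008.02146.
- Kannan, Lovász, Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica.*
- Klartag, Lehec (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bull. AMS.*
- Kook, Vempala (2025). Sampling and integration of logconcave functions by algorithmic diffusion. *STOC.*
- Kulis, Sustik, Dhillon (2009). Low-rank kernel learning with Bregman matrix divergences. *JMLR.*
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*
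- Liang, Zhang, Deng, Song, Lin (2025). Bayesian federated learning with Hamiltonian Monte Carlo: algorithm and theory. *J. Comput. Graph. Stat.*
- Lovász, Vempala (2006). Fast algorithms for logconcave functions. *FOCS.*
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms.*
- McKean (1975). Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.*
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS.*
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Plassier, Moulines, Durmus (2023). Federated averaging Langevin dynamics. *AISTATS.*
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. *J. Complexity.*
- Vempala, Wang, Woodruff (2020). The communication complexity of optimization. *SODA.*

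# Appendix

## A Notations and standard facts

### A.1 Notations and definitions

The letters $c,C$ denote positive absolute constants. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $N^Ce^{-c\ell}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We first treat published scalars as exact, and handle rounding in Section B.6.

Replace each $f_i$ by its Gaussian smoothing of width $N^{-4}$. This changes $V$ by at most $N^{-2}\le\epsilon/100$ and gives $I\preceq\nabla^2V\preceq N^7I$.

Call a potential *regular* if it is a sum of at most $N^C$ smooth convex terms $h_i(a_i^\top x)$, its Hessian lies between $N^{-C}I$ and $N^CI$, and its value and gradient at zero are at most $N^C$ in size. Convex quadratics are sums of such terms. All potentials below are regular in all coordinates used. After each change of coordinates we renormalize so that $|a_i|=1$.

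Put $\bar V=V-\min V$ and $\Psi(z,T)=\mathbb E\bar V(z+T\xi)$. The function $\Psi$ is jointly convex.

**Lemma A.1.** *Let $0\preceq H(x)\preceq N^CI$, $|u|=1$ and $|s|,|s'|\le\eta$. Put $Y=z+T\xi$ and $Y'=z+sTu+T(I+s'uu^\top)^{1/2}\xi$. Then*
$$0.9\,\mathbb EH(Y)-\mathrm{negl}\,I\preceq\mathbb EH(Y')\preceq1.1\,\mathbb EH(Y)+\mathrm{negl}\,I.$$

*Proof.* The density ratio depends only on the standardized coordinate along $u$. It lies in $[0.9,1.1]$ when that coordinate is at most $\sqrt\ell$ in size, which holds w.o.p. under both laws. ∎

### A.2 Facts about log-concave laws

**(F1)** A log-concave real variable $S$ with mean $\mu$ and standard deviation $s$ has density at most $1/s$. It has mass at least $1/e$ on each side of $\mu$, and $\mathbb P(|S-\mu|>rs)\le e^{1-r}$ (Lovász and Vempala, 2007). In particular, each side of $u$ has mass at least $1/4$ when $|u-\mu|\le s/10$.

**(F2)** Log-concave laws at total variation distance $\zeta\le c$ have covariances within a factor $1\pm C\sqrt\zeta$. Indeed, in each direction (F1) makes the standard deviations comparable and the means $O(s)$ apart. Cauchy–Schwarz with fourth moments then gives the claim.

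**(F3)** Marginals of log-concave functions are log-concave (Prékopa). For $X\sim\pi_F$, integration by parts gives $\mathbb E\langle\nabla F(X),X-z\rangle=d$ for every $z$, so $\mathbb EF(X)\le\min F+d$. A $t$-strongly log-concave law has Poincaré constant at most $1/t$.

**(F4)** A log-concave law with covariance $\Sigma$ has Poincaré constant at most $\psi\|\Sigma\|$, where $\psi=C\log N$ (Klartag, 2023). It also satisfies $\mathbb E|f-\mathbb Ef|\le C\sqrt{\operatorname{tr}\Sigma}\,\mathbb E|\nabla f|$ (Kannan et al., 1995).

**(F5)** If $X$ is log-concave with identity covariance and $s\le c/\log^2(2d)$, then $\mathbb E\|\operatorname{Cov}(X\mid X+\xi/\sqrt s)\|\le C$ (Klartag and Lehec, 2025).

**(F6)** Let $X$ have Poincaré constant $C_P$, and let $Y$ be $X$ plus Gaussian noise of precision at most $sI$. Their squared maximal correlation is at most $sC_P/(1+sC_P)$. Consequently,
$$\mathbb E\operatorname{Cov}(X\mid Y)\succeq\operatorname{Cov}(X)/(1+sC_P).$$
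To see this, put $\bar f(x)=\mathbb E[f(Y)\mid X=x]$. Then $|\nabla\bar f|^2\le s\operatorname{Var}(f(Y)\mid X=x)$, and hence $\operatorname{Var}\bar f\le sC_P(\operatorname{Var}f-\operatorname{Var}\bar f)$.

## B Proofs

### B.1 Main proof

**Proof of Theorem 4.1.** We replace each call of a sampling routine by the ideal draw that it approximates. The total variation errors add.

*Following the path.* We maintain two properties. After the step for $U$ in stage $l$, we have $Q\approx_{\tau_l}\Sigma_U$. For each working potential $W$, we also keep one unused sample of $\pi_W$, independent of everything else given $W$. There are $O(\log N)$ stages, so $\tau_l\le1$.

Take the initial $\lambda=N^C$ large enough. Then $I/\lambda\approx_\eta\Sigma_U$, the first $\pi_W$ is within total variation $N^{-20}$ of $N(0,I/\lambda)$, and
$$Z_W=(1\pm N^{-20})\,e^{-W(0)}(2\pi/\lambda)^{d/2}.\tag{1}$$

For the next potential $U$, Lemma B.5(a) and (F2) give $Q\approx_2\Sigma_U$. Lemmas B.6–B.9 therefore apply, and both properties are restored when the test accepts. By Lemma B.11, a stage uses $\tilde O(k)$ steps and tests. Each publishes $\tilde O(\Lambda)$ scalars in expectation, so the path costs $\tilde O(d^2)$.

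*Removing the smoothing.* The last working potential is $W=V^{\sigma^2I+\rho^2Q}$, with $4d\sigma\le1$ and $d\rho\le\ell^{-9}$. Let $\bar x$ be the mean of $C\ell$ fresh samples from $\pi_W$.

By (F1) and Bernstein's inequality, w.o.p. Lemma B.2 applies to $\pi_W$ with $z=\bar x$ and $T=4d\rho Q^{1/2}$. Lemmas B.5(d) and B.6(a) then give $\Psi(\bar x,4d\rho Q^{1/2})\le Cd$. Also $\Psi(0,4d\sigma I)\le\Psi(0,I)\le Cd$. With $\delta=1/(2d)$, convexity yields, for every $x$,
$$W\big((1-\delta)x+\tfrac\delta2\bar x\big)-\min V\le(1-\delta)\bar V(x)+\tfrac\delta2\Psi(0,4d\sigma I)+\tfrac\delta2\Psi(\bar x,4d\rho Q^{1/2})\le\bar V(x)+C_1,$$
where $C_1$ is an absolute constant.

Draw $X\sim\pi_W$, set $x=(X-\delta\bar x/2)/(1-\delta)$, and accept $x$ with probability $e^{W(X)-V(x)-C_1}$. An accepted point has law $\pi$. The acceptance probability is
$$p_*=e^{-C_1}(1-\delta)^dZ/Z_W\ge c,\tag{2}$$
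because $W\ge V$. Thus $\ell$ trials suffice w.o.p., which proves (a).

*The marginal likelihood.* Condition on the working potentials, on $\bar x$, and on the numbers $b$ of Lemma B.7(c). That lemma writes each ratio of consecutive normalizers as $e^{-b}p/p^+$, where $p,p^+\ge c$ are acceptance probabilities.

In a stage with $J$ steps, estimate each of these probabilities from $\lceil\ell J/\epsilon^2\rceil$ fresh trials. Estimate $p_*$ from $\lceil\ell/\epsilon^2\rceil$ trials. The estimates are independent and unbiased, and their relative variances sum to $O(\epsilon^2\log N/\ell)$. Apply Chebyshev's inequality to the product of the numerators and to the product of the denominators. With (1), (2) and the known Jacobian of the change of coordinates, this gives the required $\hat Z$. Each stage costs $\tilde O(J^2\Lambda/\epsilon^2)=\tilde O(d^2/\epsilon^2)$.

Finally, abort either protocol after $N^{10}$ bits. Failure events then contribute $O(1)$ to the expected cost. By Markov's inequality, an abort has probability $O(N^{-5})$. ∎

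**Proof of Corollary 4.2.** Let $\mathcal P=\{x:a_i^\top x\le b_i\ \forall i\}$ have unit normals and contain the unit ball about $x_0$. Use the potential
$$\frac{\epsilon|x|^2}{100G^2}+L\sum_i(a_i^\top x-b_i)_+,\qquad L=200d/\epsilon.$$
It lies in $[0,\epsilon/100]$ on $\mathcal P$. Outside $x_0+(1+u)(\mathcal P-x_0)$ it is at least $Lu$. The mass outside $\mathcal P$ is therefore at most
$$\operatorname{vol}(\mathcal P)\int_0^\infty d(1+u)^{d-1}e^{-Lu}\,du\le\epsilon\operatorname{vol}(\mathcal P)/100.$$
Rescale $x$ and apply Theorem 4.1. ∎

### B.2 The annealing path

**Lemma B.1 (Coordinates).** *By publishing $\tilde O(d^2)$ scalars, one finds w.o.p. affine coordinates in which $V$ is regular, $\Psi(0,I)\le5d$, and*
$$\operatorname{tr}T\le5\Psi(z,T)+20d\qquad\text{for all }z\text{ and all }T\succeq0.$$

*Proof.* Let $\Phi=\beta\Psi(z,T)-\log\det T$. Start from $(z,T)=(0,I)$, with $\beta\ge N^{-C}$ a power of two so small that $\Phi\le1$. We run one phase for each value of $\beta$, doubling up to $\beta=1$.

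Put $g=\beta T^\top\nabla_z\Psi$ and $H=\beta T^\top\nabla_z^2\Psi\,T$. A product with $H$ costs $d$ scalars. The power method with $\tilde O(1)$ products finds w.o.p. a Rayleigh quotient within $5\%$ of the top eigenvalue. A phase repeatedly makes the first applicable move below.

1. If the power method on $H$ finds a unit $u$ with $u^\top Hu\ge2$, set $T\leftarrow T(I-\eta uu^\top)^{1/2}$. Otherwise $H\preceq3I$.
2. If the power method on $3I-H$ finds a unit $u$ with $u^\top Hu\le1/2$, set $T\leftarrow T(I+\eta uu^\top)^{1/2}$. Otherwise $H\succeq I/4$.
3. If $|g|\ge\eta/10$, set $z\leftarrow z-\eta Tg/(100|g|)$. Otherwise end the phase.

By Lemma A.1 and $\nabla^2V\succeq I$, the matrix $\nabla_z^2\Psi$ changes by at most $11\%$ during a move. Along $T(I+suu^\top)^{1/2}$, the derivative of $\Phi$ is therefore $\frac12(1\pm0.11)u^\top Hu-\frac1{2(1+s)}$. So moves 1 and 2 decrease $\Phi$ by at least $c\eta$. By Taylor's theorem, move 3 decreases it by at least $c\eta^2$.

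At the end of a phase, use coordinates in which $(z,T)=(0,I)$. The Hessian of $\beta\Psi(\cdot,I)$ lies between $I/5$ and $4I$ on the ball of radius $\eta$, so this ball contains its minimizer $z^*$. At $(z^*,I)$, Gaussian integration by parts shows that the gradient in $T$ equals this Hessian, which we call $H^*$. Hence, for all $z',T'$,
$$\beta\Psi(z',T')\ge\beta\Psi(z^*,I)+\operatorname{tr}\big(H^*(T'-I)\big).$$
Taking $T'=0$ and $z'=\arg\min V$ gives $\beta\Psi(z^*,I)\le4d$, and so $\beta\Psi(0,I)\le5d$. Taking $T'\succeq0$ and $\beta=1$ gives the trace inequality.

It remains to count the moves. In the original coordinates, $I/4\preceq H\preceq3I$ puts the singular values of $T$ in $[N^{-C},N^C]$. So each phase starts with $\Phi\le Cd\log N$. Strong convexity gives $\Psi\ge\frac12|z-\arg\min V|^2+\frac12\|T\|_F^2$. Thus $\Phi\ge-Cd\log N$, and $|z|,\|T\|\le N^C$ throughout. There are $\tilde O(d)$ moves in total, each costing $\tilde O(d)$ scalars. ∎

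**Lemma B.2.** *Let $F$ be regular, and let $X\sim\pi_F$ have mean $\mu$ and covariance $\Sigma$. For each term of $V$, put $s_i^2=a_i^\top\Sigma a_i$. If $|a_i^\top(z-\mu)|\le s_i/20$ for all $i$ and $TT^\top\preceq\Sigma/(400\ell)$, then $\Psi(z,T)\le4\mathbb E\bar V(X)+1$.*

*Proof.* Subtract from each term its tangent at the minimizer of $V$. This writes $\bar V=\sum_ig_i(a_i^\top x)$ with convex $g_i\ge0$. Such a function is at least $g_i(u)$ on one side of $u$. So (F1) gives $g_i(u)\le4\mathbb Eg_i(a_i^\top X)$ whenever $|u-a_i^\top\mu|\le s_i/10$. The point $u=a_i^\top(z+T\xi)$ satisfies this w.o.p. The remaining event contributes a negligible amount, since $g_i(u)\le N^C(1+u^2)$. ∎

For the next two lemmas, let $U=\sum_ih_i(a_i^\top x)$ be regular and $X\sim\pi_U$. Let $s_i$ be the standard deviation of $S_i=a_i^\top X$, and define
$$q_i(u)=\min\{\mathbb P(S_i\le u),\mathbb P(S_i\ge u)\},\qquad\omega_i=s_i\int h_i''(u)q_i(u)\,du.$$

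**Lemma B.3 (Subspace concentration).** *Let $\Pi$ be an orthogonal projection of rank $r\ge1$. Suppose that $a_i^\top(I-\Pi)X$ has standard deviation at most $\ell^{-4}s_i$ for every $i\in\mathcal I$. Then $\omega:=\sum_{i\in\mathcal I}\omega_i=\tilde O(r)$.*

*Proof.* Translate so that $\mathbb EX=0$. Define the seminorm $\|x\|_*=\max_{i\in\mathcal I}|a_i^\top x|/s_i$. By (F1), the convex set
$$\mathcal K=\{x:\|x\|_*\le\ell,\ \|(I-\Pi)x\|_*\le\ell^{-3}\}$$
has overwhelming probability. Let $\nu$ be $\pi_U$ conditioned on $\mathcal K$. Its mean $\mu'$ satisfies $\|\mu'\|_*\le1/100$. Draw $X'\sim\nu$ independently of $X$, and put
$$z=(1-\theta)\mu'+\theta X',\qquad\theta=1/(40\ell).$$
Then $z\in\mathcal K$ and $\|z\|_*\le1/25$.

Let $F=\sum_{i\in\mathcal I}h_i(a_i^\top x)$. For fixed $z$, the function
$$F_\beta(x)=(1-\beta)F(z)+\beta F\big(z+(x-z)/\beta\big)$$
is jointly convex in $x$ and $\beta>0$. Since $U-F$ is convex, Prékopa's theorem shows that $\beta\mapsto\log\int e^{-F_\beta-(U-F)}$ is concave. Comparing its derivative at $1$ with its secant on $[1/2,1]$ gives
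$$\mathbb E_X\big[F(z)-F(X)-\langle\nabla F(X),z-X\rangle\big]\le-2\log\mathbb E_Xe^{-(F_{1/2}-F)(X)}.\tag{3}$$

By Taylor's formula, the left side is at least $\sum_{i\in\mathcal I}\int h_i''(u)\,|u-a_i^\top z|\,q_i(u)\,du$. The density of $a_i^\top z$ is at most $2/(\theta s_i)$, so $\mathbb E|u-a_i^\top z|\ge\theta s_i/8$. The left side of (3) therefore has mean at least $\theta\omega/8$.

For the right side, let $\mathcal E_z=\{x\in\mathcal K:\|\Pi(x-z)\|_*\le\ell^{-2}\}$. On this set, $\|x-z\|_*\le2\ell^{-2}$. By (F1), $q_i\ge1/4$ between $a_i^\top z$ and $a_i^\top(2x-z)$. Hence
$$(F_{1/2}-F)(x)=\tfrac12F(z)+\tfrac12F(2x-z)-F(x)\le4\ell^{-2}\omega.$$
The right side of (3) is thus at most $8\ell^{-2}\omega+2\varphi(z)+1$, where $\varphi(z)=-\log\nu(\mathcal E_z)$.

The function $\varphi$ is convex by Prékopa's theorem, so $\mathbb E\varphi(z)\le\mathbb E\varphi(X')$. The set $\Pi\mathcal K$ has $\|\cdot\|_*$-radius at most $2\ell$ and can be partitioned into $(C\ell^3)^r$ cells of diameter $\ell^{-2}$. So $\mathbb E\varphi(X')$ is at most the entropy of this partition, which is at most $r\log(C\ell^3)$. Average (3) over $z$ and use $8\ell^{-2}\le\theta/16$. ∎

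**Lemma B.4 (Curvature).** *If $U=F^{\sigma^2I}$ with $F$ regular and $0<\sigma\le1$, then*
$$\mathbb E\operatorname{tr}\big(\Sigma_U\nabla^2U(X)\big)=\tilde O\big(d+\operatorname{tr}\Sigma_U^{1/2}/\sigma\big).$$

*Proof.* Put $w_i=\min(s_i/4,\eta\sigma)$. By Lemma A.1, $h_i''(u)\le1.1h_i''(v)+\mathrm{negl}$ for $|u-v|\le w_i$.

Let $m_i$ be the median of $S_i$. For $u\ge m_i$, average this inequality over $v\in[u-w_i,u]$ and integrate against the law of $S_i$:
$$\mathbb E[h_i''(S_i);S_i\ge m_i]\le\frac{1.1}{w_i}\int_{m_i-w_i}^\infty h_i''(v)\,\mathbb P\big(S_i\ge\max(v,m_i)\big)\,dv+\mathrm{negl}.$$
The probability is at most $2q_i(v)$, by the density bound in (F1). The case $S_i\le m_i$ is symmetric. Therefore
$$\mathbb E\operatorname{tr}(\Sigma_U\nabla^2U)=\sum_is_i^2\,\mathbb Eh_i''(S_i)\le C\sum_i\omega_i(1+\ell s_i/\sigma)+\mathrm{negl}.$$

Lemma B.3 with $\Pi=I$ gives $\sum_i\omega_i=\tilde O(d)$. For the other sum, split the indices into $O(\log N)$ nonempty classes $\{i:s\le s_i<2s\}$. For one class, let $\Pi$ project onto the eigenvectors of $\Sigma_U^{1/2}$ with eigenvalue above $\ell^{-4}s$. Its rank is between $1$ and $\ell^4\operatorname{tr}\Sigma_U^{1/2}/s$, and Lemma B.3 applies. The class contributes $\tilde O(\operatorname{tr}\Sigma_U^{1/2})$ to $\sum_i\omega_is_i$. ∎

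**Lemma B.5 (Path).** *Fix a small constant $c_0$. Let $U_0,\dots,U_J$ be the potentials of a stage, with laws $\pi_j$ and covariances $\Sigma_j$. For suitable constants in the definition of the path:*

*(a) $\operatorname{TV}(\pi_{j-1},\pi_j)\le c_0$;*

*(b) $\operatorname{KL}(\pi_i\|\pi_j)\le CJ(j-i)$ for $i<j$;*

*(c) $\mathbb E_{\pi_j}\operatorname{tr}(\Sigma_j\nabla^2U_j)\le\Lambda$;*

*(d) $\mathbb E_{\pi_j}\bar V\le6d$.*

*Proof.* Let $U$ be any potential on the path, with $\sigma$ and $\lambda$ varying continuously. Jensen's inequality, (F3) and Lemma B.1 give
$$\mathbb E\big[\bar V(X)+\tfrac\lambda2|X|^2\big]\le\mathbb EU(X)-\min V\le\Psi(0,I)+d\le6d.\tag{4}$$
This proves (d). Apply Lemma B.2 at the mean with $T=\Sigma_U^{1/2}/(20\sqrt\ell)$, and then Lemma B.1. We obtain $\operatorname{tr}\Sigma_U^{1/2}\le Cd\sqrt\ell$. Lemma B.4 now gives (c), since $d/\sigma\le8d^2/k$.

Let $\dot U\ge0$ be the derivative of $U$ in the logarithm of the parameter being halved. We claim that
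$$\mathbb E\dot U\le Ck,\qquad\operatorname{Var}\dot U\le C\ell k.\tag{5}$$
For $\lambda$, we have $\dot U=\lambda|x|^2/2$. By (F3), $\operatorname{Var}\dot U\le\lambda\mathbb E|X|^2$, so (4) proves the claim.

For $\sigma$, joint convexity of $\Psi$ gives $\Psi(0,I)\ge-\langle\nabla U(x),x\rangle+(1-\sigma)\partial_\sigma U(x)$. Taking expectations yields $\mathbb E\partial_\sigma U\le12d$. By Prékopa's theorem, $\log Z_U$ is concave in $\sigma$, which means that $\operatorname{Var}(\partial_\sigma U)\le\mathbb E\partial_\sigma^2U$. Truncating $(a_i^\top\xi)^2$ at $\ell$ in each term gives
$$\partial_\sigma^2U=\mathbb E_\xi\big[\xi^\top\nabla^2V(x+\sigma\xi)\xi\big]\le\ell\Delta U+\mathrm{negl}=\ell\,\partial_\sigma U/\sigma+\mathrm{negl}.$$
Since $\dot U=\sigma\partial_\sigma U$, this proves (5).

The law moves in total variation at speed at most $\sqrt{\operatorname{Var}\dot U}$, which gives (a). Since $U_j\le U_i$, we have $\operatorname{KL}(\pi_i\|\pi_j)\le\log(Z_{U_j}/Z_{U_i})\le Ck(j-i)/J$, which gives (b).

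In the step that sets $\lambda=0$, the logarithm of the ratio of normalizers is at most $\lambda N^C$. Both (a) and (b) hold once $\lambda$ is polynomially small. ∎

### B.3 Sampling from a working potential

In Sections B.3 and B.4, $U$ is a potential on the path and $W=U^{\rho^2Q_0}$, with $Q_0\approx_2\Sigma_U$. We use coordinates in which $Q_0=I$. Then $\mathbb E_{\pi_U}|\nabla U|^2=\mathbb E_{\pi_U}\Delta U\le e^2\Lambda$. Put $\bar\Lambda=\ell^4\rho^{-2}$, so that $t_1=2\ell^2\bar\Lambda=\tilde O(\Lambda)$.

**Lemma B.6.** *Let $X\sim\pi_W$.*

*(a) $\pi_W\le(1+C\ell^{-4})\pi_U$. In particular, $\Sigma_W\approx_{\eta/100}\Sigma_U$.*

*(b) $\Delta W(X)+|\nabla W(X)|^2\le\bar\Lambda$ with probability at least $1-e^{-\ell}$.*

*(c) For each $r\le\sqrt{2/t_1}$, w.o.p. $|W(X+r\xi)-W(X)|\le1/2$.*

*Proof.* (a) Translating $\pi_U$ by $v$ moves it by at most $\frac12\mathbb E|\langle\nabla U,v\rangle|$ in total variation. Hence
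$$\pi_U\{x:U(x+v)>U(x)+1\}\le\mathbb E_{\pi_U}|\langle\nabla U,v\rangle|.$$
Consider the symmetric convex set $\mathcal A_x=\{v:\max_\pm U(x\pm\ell^5\rho v)\le U(x)+1\}$. By Markov's inequality, its Gaussian measure is at least $2/3$, except for a set of $x$ with $\pi_U$-mass at most $C\ell^5\rho\sqrt\Lambda=C\ell^{-4}$.

For the other $x$, Gaussian concentration gives $\xi\in\ell\mathcal A_x$ w.o.p. On that event, convexity gives $U(x+\rho\xi)-U(x)\le\ell^{-4}$. The complement contributes a negligible amount when $|x|\le N^C$. Thus $Z_W\ge(1-C\ell^{-4})Z_U$. Now use $W\ge U$ and (F2).

(b) The heat equation gives $W-U=\frac12\int_0^{\rho^2}\Delta U^{vI}\,dv$. Apply Lemma A.1 to each term for $v\ge(1-\eta)\rho^2$. This yields $\Delta W\le3(W-U)/(\eta\rho^2)+1$. Also $\pi_W(W-U\ge u)\le2e^{-u}$, because $Z_W\ge Z_U/2$. Hence $\|\Delta W\|_{L^\ell}\le C\ell^2\rho^{-2}$.

Integration by parts gives $\mathbb E|\nabla W|^{2\ell}\le2\ell\,\mathbb E[|\nabla W|^{2\ell-2}\Delta W]$. By Hölder's inequality, $\||\nabla W|^2\|_{L^\ell}\le C\ell^3\rho^{-2}$. Markov's inequality proves (b).

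(c) W.o.p., $|a_i^\top\xi|\le\sqrt\ell$ for all $i$ and $|\langle\nabla W(X),\xi\rangle|\le\sqrt{\ell\bar\Lambda}$. Since $r\sqrt\ell\le\eta\rho$, Lemma A.1 controls the second derivative of each term along the segment. The increment is at most $r\sqrt{\ell\bar\Lambda}+r^2\ell\bar\Lambda+\mathrm{negl}\le1/2$ in size. ∎

Call $(X,Y)$ a *$t$-pair* if $X\sim\pi_W$ and $Y=X+\xi/\sqrt t$. The law of $X$ given $Y$ is then $\pi_{t,Y}$. All points below are functions of shared randomness and published scalars, so they never need to be transmitted.

**Lemma B.7 (Sampling).** *The following hold up to negligible total variation error.*

*(a) From a $t$-pair with $t_0\le t\le t_1$, one can draw $X'\sim\pi_{t,Y}$, independent of $X$ given $Y$, by publishing $\tilde O(t_1/t)$ scalars.*

*(b) From a point with density at most $C\pi_W$, one can draw an independent sample of $\pi_W$ by publishing $\tilde O(\Lambda)$ scalars.*

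*(c) Let $W^+$ be the next working potential. From a sample of $\pi_W$, publishing $\tilde O(\Lambda)$ scalars yields an independent sample of $\pi_{W^+}$. It also yields a number $b$ such that*
$$p=\mathbb E_{\pi_W}\min(1,e^{b+W-W^+}),\qquad p^+=\mathbb E_{\pi_{W^+}}\min(1,e^{W^+-W-b})$$
*are both at least $c$ and satisfy $Z_{W^+}/Z_W=e^{-b}p/p^+$.*

*Proof.* (a) First consider a $t$-pair with any $t\ge t_1$. Propose $x=Y+\xi/\sqrt t$ and accept it with probability $\min(1,e^{W(Y)-W(x)-1})$. By Lemma B.6(c), $|W(x)-W(Y)|\le1$ holds w.o.p. under both the proposal and $\pi_{t,Y}$. On this set the accepted density is proportional to the target, and the acceptance probability is at least $e^{-2}$. So $\ell$ trials suffice.

For $t<t_1$, run the proximal sampler for $\pi_{t,Y}$ from $X$, with step $1/t_1$. An iteration observes the current point with precision $t_1$ and resamples given both observations. The chain is stationary, so each resampling is the previous case at precision $t+t_1$.

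For a $t$-strongly log-concave target, each iteration contracts the Wasserstein-2 distance to the target by $(1+t/t_1)^{-1}$ (Chen et al., 2022). The initial squared distance has mean at most $2d/t$. One further iteration turns a distance $\zeta$ into total variation at most $\sqrt{t_1}\,\zeta$. Thus $C\ell t_1/t$ iterations suffice.

(b) It is enough to start from $\pi_W$, since a density bound only multiplies the errors by $C$. Put $t=t_0$. Using (a), alternate $Y_j=X_j+\xi/\sqrt t$ and $X_{j+1}\sim\pi_{t,Y_j}$. Let $\mathsf P$ be the kernel of $(Y_j)$, and put $\chi(y)=t\|A_{t,y}\|\le1$.

We first bound $\mathbb E\chi$. Refine $Y$ by a second observation so that the total precision is $s\Sigma_W^{-1}$, where $s=\ell^{-2}$. Let $A'$ be the resulting conditional covariance. By (F5), $\mathbb E\|A'\|\le C$. Applying (F4) and (F6) to $\pi_{t,Y}$ gives
$$\mathbb E[\|A'\|\mid Y]\ge\frac{\|A_{t,Y}\|}{1+Cs\psi\|A_{t,Y}\|}.$$
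Since $\chi\le\min(1,s\psi\|A_{t,Y}\|)$, we obtain $\mathbb E\chi\le Cs\psi\le1/4$. By (F6), $\mathsf P$ has norm at most $1/4$ on mean-zero functions. Hence $\sqrt\chi\,\mathsf P\sqrt\chi$ has $L^2$ norm at most $1/2$, and
$$\mathbb E\prod_{i<j}\chi(Y_i)\le2^{1-j}.$$

With $\bar f(x)=\mathbb Ef(x+\xi/\sqrt t)$, we have $\nabla\mathsf Pf(y)=t\operatorname{Cov}_{\pi_{t,y}}(x,\bar f)$. Cauchy–Schwarz and (F3) give
$$|\nabla\mathsf Pf|^2\le\chi\,\mathsf P|\nabla f|^2,\qquad|\nabla\mathsf Pf|^2\le t\|f\|_\infty^2.$$
Let $P_j(y,z)$ be the density of $\mathsf P^{j+1}$. Iterating and taking the supremum over $|f|\le1$ shows that, for each coordinate $a$,
$$\|\partial_{y_a}P_j(y,\cdot)\|_{L^1}^2\le t\,\mathbb E\Big[\prod_{i<j}\chi(Y_i)\Bigm|Y_0=y\Big].$$
The law of $Y_0$ is log-concave. Apply the second inequality in (F4) to $y\mapsto P_j(y,z)$ and integrate over $z$. The law of $(Y_0,Y_{j+1})$ is then within $N^C2^{-j/2}$ of a product. Taking $j=\ell$ and returning $X_{j+2}$ proves (b).

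(c) Lemmas B.5(a) and B.6(a) give $\operatorname{TV}(\pi_W,\pi_{W^+})\le1/100$. So $|\log(\pi_W/\pi_{W^+})|\le1$ with $\pi_W$-probability at least $0.9$. Let $b$ be the median of $W^+-W$ over $\ell$ fresh samples. W.o.p., $|b+\log(Z_{W^+}/Z_W)|\le1$, which gives $p,p^+\ge c$.

Both $Z_Wp$ and $e^bZ_{W^+}p^+$ equal $\int\min(e^{-W},e^{b-W^+})$, which proves the identity. Rejection with the acceptance probability in $p$ produces, w.o.p. within $\ell$ trials, a point with density at most $C\pi_{W^+}$. Now apply (b) to $W^+$. ∎

### B.4 The branching estimator

**Lemma B.8.** *Let $(X,Y)$ be a $t_0$-pair. Up to negligible total variation error, $(w-\mathrm{Branch}(t_0,Y,w))/t_0=\hat Aw$, where the random matrix $\hat A$ does not depend on $w$ and*
$$\mathbb E\hat A\approx_{\eta/100}\Sigma_W,\qquad\mathbb E\hat A^\top\hat A\preceq t_0^{-2}I,\qquad\mathbb E\hat A\hat A^\top\preceq t_0^{-2}I.$$
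*Computing and publishing this vector takes $\tilde O(\Lambda)$ scalars in expectation.*

*Proof.* Put $\delta=1/\ell$.

*Cost.* In logarithmic time, the tree branches at rate $1+\delta$ for a duration $O(\log N)$. The expected number of calls with precision in $[t,2t]$ is therefore $O(t/t_0)$. The branching times are independent of the points, so every caller holds a pair at the required precision. By Lemma B.7(a), each such call costs $\tilde O(t_1/t)$. The total, including the $d$ output coordinates, is $\tilde O(\Lambda)$.

*Good nodes.* Call $(t,y)$ *good* if the inequality in Lemma B.6(b) fails with $\pi_{t,y}$-probability at most $e^{-\ell/2}$. By Markov's inequality, w.o.p. all nodes are good. Computing the Hessian of $-\log\int e^{-W(x)-t|x-y|^2/2}dx$ in two ways gives
$$tK_{t,y}=\mathbb E_{\pi_{t,y}}\nabla^2W-\operatorname{Cov}_{\pi_{t,y}}(\nabla W).\tag{6}$$
Also $0\preceq K_{t,y}\preceq I$ by (F3). At a good node, $\operatorname{tr}K_{t,y}\le2\bar\Lambda/t$.

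Each call returns $\hat Kw$ for a random matrix $\hat K$. Lines 4 and 5 return, respectively,
$$\tfrac12(\hat K_1+\hat K_2)\qquad\text{and}\qquad\hat K_1+\hat K_2-\hat K_2S\hat K_1,$$
where $\hat K_1,\hat K_2$ are independent copies given $(t',y')$. For the analysis only, at a node that is not good we use $S=I$ in line 5 and the exact $K_{t_1,y'}$ in line 2. We claim that, for every $(t,y)$,
$$\mathbb E\hat K=K_{t,y},\qquad\mathbb E\hat K^\top\hat K\preceq2K_{t,y},\qquad\hat K^\top\text{ has the same law as }\hat K.\tag{7}$$

*Leaves.* In line 2, $\hat K$ is symmetric, and it is unbiased by (6). Consider a good leaf, and write $H=\nabla^2W(X_1)$. Regularity lets us absorb negligible terms into $\mathbb EH$, so $\mathbb EH^2\preceq2\bar\Lambda\,\mathbb EH$. By (F3), $\operatorname{Cov}(\nabla W)\preceq\mathbb EH^2/t_1$. Hence (6) gives $K\succeq\mathbb EH/(2t_1)$. Since $|g|^2\le4\bar\Lambda$ w.o.p.,
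$$\mathbb E\hat K^2\preceq2t_1^{-2}\big(\mathbb EH^2+\tfrac14\mathbb E|g|^2gg^\top\big)\preceq C\bar\Lambda t_1^{-2}\,\mathbb EH\preceq2K.$$
At other leaves, $K^2\preceq2K$.

*The mean.* Line 1 runs stochastic localization from time $t$ to time $t'$. Along this process, $dA=-A^2dt$ plus a martingale increment (Eldan, 2013). In logarithmic time, the bounded process $K$ therefore has drift $K^2-K$. Discounting at rate $1+\delta$ gives
$$K_{t,y}=\mathbb E\left[\mathbf 1_{t'=t_1}K'+\mathbf 1_{t'<t_1}\frac{(2K'-K'^2)+\delta K'}{1+\delta}\right],\qquad K'=K_{t',y'}.\tag{8}$$
Suppose that the two recursive calls satisfy (7). Then lines 5 and 4 have means $2K'-K'^2$ and $K'$, and are chosen with odds $1:\delta$. By (8), the parent is unbiased. Exchanging the two children shows that symmetry in law is also inherited.

*The second moment.* Let $v=\hat K_1w$ and $w'=w-Sv$. In line 5, averaging over $\hat K_2$ gives
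$$\mathbb E|v+\hat K_2w'|^2\le|v|^2+2v^\top K'w'+2w'^\top K'w'.$$
At a good node,
$$\mathbb E(S-I)K'(S-I)=\frac{K'+(\operatorname{tr}K')I}{m}\preceq\frac{4\bar\Lambda}{t_1}I\preceq\frac\delta8I,$$
and at other nodes the left side is zero. After averaging over $S$, the bound becomes $(1+\delta/4)|v|^2+2w^\top K'(w-v)$. After averaging over $v$, it becomes
$$2w^\top(2K'-K'^2)w+\tfrac\delta2w^\top K'w.$$
In line 4, the second moment is
$$\tfrac12\mathbb E|v|^2+\tfrac12|K'w|^2\le2w^\top K'w-\tfrac12w^\top K'w.$$
With odds $1:\delta$, the last terms in these two displays cancel. By (8), the parent satisfies $\mathbb E|\hat Kw|^2\le2w^\top K_{t,y}w$.

This proves (7) by induction for trees cut at a fixed depth, with the exact $K$ used at the cut. The tree is finite almost surely and the second moments are uniformly bounded, so (7) passes to the limit.

Finally, $\hat A=(I-\hat K)/t_0$, so (7) gives both second-moment bounds. Its mean is $\mathbb EA_{t_0,Y}$, which lies between $\Sigma_W/(1+Ct_0\psi)$ and $\Sigma_W$ by (F4) and (F6). ∎

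**Lemma B.9 (Test).** *Let $Q\approx_3I$ and $\tau>\eta$. Using $\tilde O(\Lambda)$ scalars in expectation, one can w.o.p. either certify that $Q\approx_\tau\Sigma_U$, or find $u$ with*
$$\big|\log(u^\top\Sigma_Uu/u^\top Qu)\big|\ge\tau-\eta,$$
*together with the sign of this logarithm.*

*Proof.* For each sign, let $R=I\pm c\,Q^{-1/2}(\mathbb E\hat A)Q^{-1/2}$, with $c$ so small that the spectrum lies in $[1/2,3/2]$. Averaging $\tilde O(1)$ independent copies from Lemma B.8 lets us multiply by $R+\Xi$, where
$$\mathbb E\Xi=0,\qquad\mathbb E\Xi^\top\Xi\preceq\nu I,\qquad\mathbb E\Xi\Xi^\top\preceq\nu I,\qquad\nu=\ell^{-5}.$$
Start from $w_0=\xi$ and iterate $w_j=(R+\Xi_j)w_{j-1}$ for $p=\ell^3$ steps. The matrices $B_j=\mathbb Ew_jw_j^\top$ satisfy $B_j=RB_{j-1}R+\mathbb E\Xi B_{j-1}\Xi^\top$.

The map $B\mapsto\mathbb E\Xi B\Xi^\top$ has norm at most $\nu$ in both the operator norm and the trace norm. By interpolation, the same holds in every Schatten norm. Hölder's inequality gives
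$$\|B_j\|_{p/j}\le\big(\|R^2\|_p+\nu d^{1/p}\big)\|B_{j-1}\|_{p/(j-1)}.$$
Therefore
$$\mathbb E|w_p-R^pw_0|^2=\operatorname{tr}B_p-\operatorname{tr}R^{2p}\le C\ell^{-2}\operatorname{tr}R^{2p}.$$

By Paley–Zygmund, $|R^pw_0|^2\ge\frac12\operatorname{tr}R^{2p}$ with probability at least $1/12$. Eigenvalues below $(1-\ell^{-2})\|R\|$ contribute a negligible fraction of $\operatorname{tr}R^{2p}$. So with probability at least $1/20$, the Rayleigh quotient of $w_p$ is at least $\|R\|-C\ell^{-2}$.

Repeat this $\ell$ times for each sign, and take the candidates $u=Q^{-1/2}w_p$. W.o.p., they come within $\eta/4$ of both extremes of the logarithm in the statement. Estimate this logarithm for every candidate to within $\eta/4$, using a median of empirical variances from $\tilde O(1)$ fresh samples. Return a candidate whose estimate is at least $\tau-\eta/2$ in size. If there is none, certify. ∎

### B.5 Tracking the covariance

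**Lemma B.10.** *Let $\mu,\nu$ be log-concave and $0<\theta\le1$. At most $C\psi^2\theta^{-4}\operatorname{KL}(\nu\|\mu)$ eigenvalues of $\operatorname{Cov}(\mu)^{-1}\operatorname{Cov}(\nu)$ lie outside $[e^{-\theta},e^\theta]$.*

*Proof.* Suppose that $r$ eigenvalues lie on one side of the interval. Map both laws linearly to $\mathbb R^r$, so that one has covariance $I$ and the other has covariance at most $e^{-\theta}I$. Add Gaussian noise of precision $t=\theta/(4\psi)$, and call the resulting laws $\mu',\nu'$. Their relative entropy is at most $\mathsf k=\operatorname{KL}(\nu\|\mu)$.

The entropy of a noisy law equals the entropy of the noise plus $\frac12\int_0^t\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid X+\xi/\sqrt s)\,ds$ (Guo et al., 2005). By (F4) and (F6), the two entropies differ by at least
$$\frac{rt}2\left(\frac1{1+t\psi}-e^{-\theta}\right)\ge\frac{r\theta^2}{32\psi}.$$

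Write $\mu'=e^{-\varphi}$. For $|\beta|\le1/2$, log-concavity gives $\log\mathbb E_{\mu'}e^{\beta(\varphi-\mathbb E_{\mu'}\varphi)}\le r\beta^2$ (Fradelizi et al., 2016). For $0<\beta\le1/2$, the variational formula for relative entropy then gives $|\mathbb E_{\nu'}\varphi-\mathbb E_{\mu'}\varphi|\le r\beta+\mathsf k/\beta$.

The entropy of $\nu'$ is $\mathbb E_{\nu'}\varphi-\operatorname{KL}(\nu'\|\mu')$, so the entropies differ by at most $r\beta+2\mathsf k/\beta$. Taking $\beta=\theta^2/(64\psi)$ yields $r\le2\mathsf k/\beta^2$. ∎

**Lemma B.11.** *If all tests are correct, a stage of Algorithm 2 makes $\tilde O(k)$ corrections.*

*Proof.* Consider stage $l$. For the analysis, we construct matrices $B_0,\dots,B_J$ such that $B_0$ is the value of $Q$ at the start of the stage, and
$$B_j\approx_{\tau_l-2\eta}\Sigma_j,\qquad\sum_j\operatorname{rank}(B_j-B_{j-1})=\tilde O(J^2).\tag{9}$$

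Let $h(j)$ count the ones in the binary expansion of $j$, and let $p(j)$ be $j$ with its lowest one removed. Put $\theta=\eta/(1+\log_2J)$. We arrange inductively that $B_j\approx_{\tau_{l-1}+h(j)\theta}\Sigma_j$. This gives the first part of (9).

By Lemmas B.5(b) and B.10 and the min–max principle, only $\tilde O(J(j-p(j)))$ eigenvalues of $B_{p(j)}^{-1}\Sigma_j$ fall outside the required interval. Diagonalize the two matrices simultaneously. Define $B_j$ from $B_{p(j)}$ by resetting those entries to the entries of $\Sigma_j$.

Applying $p$ repeatedly to $j-1$ reaches $p(j)$, and the gaps along the way sum to $j-1-p(j)$. Hence $\operatorname{rank}(B_j-B_{j-1})=\tilde O(J(j-p(j)))$. Since $\sum_j(j-p(j))\le J(1+\log_2J)$, this proves (9).

Now follow $D(B_j\|Q)$, which starts at zero and is nonnegative. Replacing $B_{j-1}$ by $B_j$ increases it by at most $C\operatorname{rank}(B_j-B_{j-1})$, because all three matrices are within constant factors of each other.

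During step $j$, Lemma B.9 and (9) show that $B_j$ lies in the convex set onto which $Q$ is projected. The Pythagorean inequality for Bregman projections gives
$$D(B_j\|Q^+)\le D(B_j\|Q)-D(Q^+\|Q),$$
where $Q^+$ is the corrected matrix. Some eigenvalue of $Q^+Q^{-1}$ lies outside $(e^{-\eta},e^\eta)$, so $D(Q^+\|Q)\ge\eta^2/4$. The number of corrections is therefore $\tilde O(J^2/\eta^2)=\tilde O(k)$. ∎

### B.6 Finite precision

Round each transmitted number to accuracy $2^{-\ell^C}$. A comparison with a uniform random variable then has the same outcome w.o.p. The moves in Lemma B.1, the medians and the tests all tolerate errors of size $N^{-C}$. Every party uses the same rounded values.

It remains to control the amplification of errors in Algorithm 1. The expected number of leaves at depth at least $D_0$ is $\mathbb E[2^P\mathbf 1_{P\ge D_0}]\le2^{-D_0}N^C$, where $P$ is Poisson with mean $O(\log N)$. So w.o.p. the depth is at most $\ell$. By (7) and Markov's inequality, w.o.p. every $\hat K$ and $S$ in the tree has norm at most $e^\ell$.

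Thus errors and input vectors grow by at most $e^{C\ell}$ per level. A client's share is a weighted sum, over the leaves, of matrices of norm at most $N^C$ applied to these inputs. Lemma B.9 composes only $\ell^3$ such computations. All magnitudes and amplification factors are therefore $2^{\operatorname{poly}(\ell)}$, and $\operatorname{poly}(\ell)$ bits per scalar suffice.

## C Proof of the lower bound

**Proof of Theorem 4.3.** In the Gap-Hamming problem, two parties hold subsets $\mathcal X,\mathcal Y$ of an $m$-element set. They must decide whether $|\mathcal X\triangle\mathcal Y|$ is at least $m/2+\sqrt m$ or at most $m/2-\sqrt m$. Success probability $2/3$ requires $\Omega(m)$ bits, even with shared randomness (Chakrabarti and Regev, 2012). By truncation, success probability $3/4$ requires $\Omega(m)$ expected bits.

Let $b$ be the largest integer with $b^42^b\le cd^2/\epsilon^2$, and let $m=2^b$. For large $d$, we have $2\le b\le d/2$. Define
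$$\mathcal P_0=\Big\{x\in\mathbb R^b:\sum_{i\ne j}|x_i|\le1\ \text{ for every }j\Big\}.$$
This polytope has at most $b2^{b-1}$ constraints, contains the unit $\ell_1$ ball, and lies in $[-1,1]^b$.

For $s\in\{\pm1\}^b$, the cap $\mathcal P_0\cap\{s^\top x>1\}$ lies in the orthant of $s$. Indeed, if $s_jx_j\le0$ then $s^\top x\le\sum_{i\ne j}|x_i|\le1$. The $m$ caps are therefore disjoint and congruent, and their union is the part of $\mathcal P_0$ outside the $\ell_1$ ball.

Let $u$ be uniform on the $\ell_1$ sphere. The volume ratio of $\mathcal P_0$ to the $\ell_1$ ball is
$$\mathbb E\big(1-\min_j|u_j|\big)^{-b}\ge1+b\,\mathbb E\min_j|u_j|=1+1/b.$$
So the caps make up a fraction $q\ge1/(b+1)$ of $\mathcal P_0$.

Identify the $m$-element set with $\{\pm1\}^b$. Take the product of $\lfloor d/b\rfloor$ copies of $\mathcal P_0$, with $[-1,1]$ in each remaining coordinate. In every copy, the first client imposes $s^\top x\le1$ for $s\in\mathcal X$, and the second does so for $s\in\mathcal Y$. The resulting polytope $\mathcal P$ satisfies
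$$\log\operatorname{vol}(\mathcal P)=\text{a known constant}+\lfloor d/b\rfloor\log\big(1-q|\mathcal X\cup\mathcal Y|/m\big).$$
After scaling by $\sqrt b$, it meets the hypotheses of Corollary 4.2 with $n,G\le\operatorname{poly}(d/\epsilon)$.

The clients exchange $|\mathcal X|$ and $|\mathcal Y|$ using $O(b)$ bits. Since $2|\mathcal X\cup\mathcal Y|=|\mathcal X|+|\mathcal Y|+|\mathcal X\triangle\mathcal Y|$, the two cases put $\log\operatorname{vol}(\mathcal P)$ on opposite sides of a known threshold. The margin is at least
$$\frac d{2b}\cdot\frac1{b+1}\cdot\frac1{2\sqrt m}\ge4\epsilon$$
when $c$ is small. A volume estimate therefore solves Gap-Hamming. So does an estimate of $Z$ for the potential in the proof of Corollary 4.2.

One party can simulate the server together with the first client. The link to the second client must then carry $\Omega(m)=\Omega\big(d^2/(\epsilon^2\log^4(d/\epsilon))\big)$ bits in expectation. ∎
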